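# THE PRICE OF FEEDBACK IN MULTIPLE OBJECTIVE LINEAR-QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The control that minimizes the largest of $N$ quadratic indices is tied to one initial state. This paper asks how much is lost when a single feedback law must serve all initial states. The horizon is infinite, the plant is controllable, and each control weight and the sum of the state weights are positive definite. First, the worst-case loss of linear controllers is shown to be a factor between $N/4$ and $(1+\sqrt N)^2/4$, the latter being exact when $N$ is a power of 4. Second, every such problem is shown to have a static, possibly discontinuous, state feedback that loses at most a factor $2.78$, whatever the numbers of states and objectives. There are problems in which every static feedback loses more than $2.43$.

**Key words:** Linear Quadratic Regulators, Multiobjective Optimization, Minimax Control, Discontinuous Feedback, Time Consistency.

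## 1. INTRODUCTION

With one quadratic index, one gain matrix is optimal from every initial state. This convenience disappears when the maximum of several indices is minimized. The minimax control is still generated by a regulator for a weighted sum of the indices (Medanic and Andjelic, 1971; Li, 1990), but the weights change with the initial state. Hu, Salcudean and Loewen (1996) characterized them by coupled Riccati equations, and pointed out that the resulting control is therefore open-loop. This paper asks how close a true feedback law can come. The *price* of a law is the largest ratio, over all initial states, of its cost to the minimax value. Throughout, the horizon is infinite, the plant is controllable, and each control weight and the sum of the state weights are positive definite.

Adding the $N$ indices gives a regulator of price at most $N$. No better general bound appears to have been published. Makila (1989) and Khargonekar and Rotea (1991) describe noninferior designs, and Balandin, et al. (2021) estimate the suboptimality of designs whose criteria are induced norms. In these works each criterion assigns one number to a controller, whereas here the controller must compete with a different optimum at every state. The underlying difficulty is that the tail of an optimal plan need not be optimal. It goes back to Strotz (1955) and is commonly removed by enlarging the state (Carpentier, et al., 2012), which a static law cannot do.

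First, linear controllers are studied. The regulator with equal weights is shown to have price at most $(1+\sqrt N)^2/4$. When $N$ is a power of 4, no linear controller, even a dynamic or time-varying one, has a better general guarantee.

Second, nonlinear laws are studied. Re-solving the minimax problem at every instant can have an arbitrarily large price, already with two states and two objectives. Nevertheless, every problem has a static, possibly discontinuous, feedback of price at most $2.78$. The constant cannot be lowered to $2.43$; its exact value is not determined here.

Section 2 contains definitions and three lemmas. Linear controllers are treated in Section 3 and nonlinear laws in Section 4. The lower bound is proved in Section 5, and Section 6 concludes.

## 2. SOME PRELIMINARIES

Let $\underline N=\{1,\dots,N\}$. Consider the controllable system

$$\dot x=Ax+Bu,\qquad x\in R^n,\ u\in R^p, \tag{1}$$

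and the running costs $\ell_i=x^TQ_ix+u^TR_iu$, $i\in\underline N$. It is assumed that $Q_i\ge0$, $R_i>0$ and $\sum_iQ_i>0$. Put $\ell=\sum_i\ell_i$.

A *trajectory* is a solution $\pi=(x,u)$ of (1) on $[0,\infty)$ with $x,u\in L^2$. Its state tends to zero. Its *tail* $\pi^t$ is $\pi(t+\cdot)$. The multiple objective problem is

$$V(\xi)=\min_{x(0)=\xi}J(\pi),\qquad J=\max_{i\in\underline N}J_i,\qquad J_i(\pi)=\int_0^\infty\ell_i\,dt. \tag{2}$$

A *feedback law* is a map $k:R^n\to R^p$ for which $\dot x=Ax+Bk(x)$ has a solution on $[0,\infty)$ from every initial state. Solutions are meant in the sense of Carathéodory, with $k(x(\cdot))$ measurable. The *price* $\Pi(k)$ is the least $\gamma\le\infty$ such that every solution, on any interval $[0,T)$, satisfies

$$\int_0^T\ell_i(x,k(x))\,dt\le\gamma V(x(0)),\qquad i\in\underline N. \tag{3}$$

Since $|x|^2+|\dot x|^2\le C\ell$, any solution of (1) on $[s,t]$ obeys

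$$\big||x(t)|^2-|x(s)|^2\big|\le C\int_s^t\ell,\qquad |x(t)-x(s)|^2\le C(t-s)\int_s^t\ell. \tag{4}$$

**Lemma 1:** The minimum in (2) is attained by a unique trajectory, and $v=\sqrt V$ is a norm on $R^n$.

*Proof:* The trajectories form a closed subspace of $L^2$, on which $\sqrt J$ is an equivalent norm. The map $\pi\mapsto x(0)$ is bounded and onto, and $v$ is the quotient norm. The minimum is attained by reflexivity. It is unique because each $J_i$ is strictly convex in $u$. ■

The next lemma is the classical solution of the fixed-endpoint problem by the linear Hamiltonian system (see Brockett, 1970).

**Lemma 2:** For $T>0$, there is a unique control minimizing $\int_0^T\ell$ among those that steer $\xi$ to $y$ in time $T$. It is real analytic in $t$, and the minimum $G(\xi,T,y)$ is smooth on $R^n\times(0,\infty)\times R^n$.

The last lemma is a standard general position argument.

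**Lemma 3:** Let $E$ be a closed affine subspace of a Banach space, and let $\Omega\subset R^q$ be open, with $q<n$. Let $\Phi:E\times\Omega\to R^n$ be continuous, and $C^1$ in its second argument. Suppose that each $\Phi(\cdot,s)$ is affine and onto. Then the $u$ for which $\Phi(u,\cdot)$ has no zero form a residual subset of $E$.

*Proof:* For compact $K\subset\Omega$, the $u$ with a zero in $K$ form a closed set. Choose a finite-dimensional space $F$ of directions along which $\Phi(\cdot,s)$ is onto for all $s$ in a neighbourhood $\Omega'$ of $K$. For any $u$, the zeros in $(u+F)\times\Omega'$ form a $C^1$ manifold of dimension less than $\dim F$. Its projection to $u+F$ has measure zero, so the closed set has empty interior. Now exhaust $\Omega$ by countably many $K$. ■

## 3. LINEAR CONTROLLERS

For positive weights $\lambda_i$, the optimal linear feedback for $\sum_i\lambda_iJ_i$ is called the *$\lambda$-regulator*. More generally, a *linear controller* is any linear map assigning to each $\xi$ a trajectory $\pi_\xi$ from $\xi$. Its price is $\sup_{\xi\ne0}J(\pi_\xi)/V(\xi)$.

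**Theorem 1:** Let $\varepsilon>0$.

(a) The regulator with equal weights has price at most $(1+\sqrt N)^2/4$.

(b) Some $\lambda$-regulator has price at most $n+\varepsilon$.

(c) For each $N$ there is a problem in which every linear controller has price at least $N/4-\varepsilon$. If $N$ is a power of 4, then $N/4$ can be replaced by $(1+\sqrt N)^2/4$.

The reflections and Hadamard matrices used in (a) and (c) come from Sobczyk's (1941) study of projections. The determinant argument in (b) is that of Kiefer and Wolfowitz (1960).

*Proof:* (a) Give the trajectories the Hilbert norm $(\sum_iJ_i)^{1/2}$. Let $\pi$ be the minimax trajectory from $\xi$, and let $\pi_0$ be that of the regulator. Then $\pi_0$ is orthogonal to $\pi-\pi_0$, so $\pi'=2\pi_0-\pi$ has the same Hilbert norm as $\pi$. Hence $J(\pi')\le NV(\xi)$, and

$$\sqrt{J(\pi_0)}\le\tfrac12\sqrt{J(\pi)}+\tfrac12\sqrt{J(\pi')}\le\tfrac12(1+\sqrt N)\,v(\xi).$$

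(b) Let $\xi^TW_i\xi$ be the value of $J_i$ under the $\lambda$-regulator. The stabilizing Riccati solution $P_\lambda=\sum_i\lambda_iW_i$ is positive definite and smooth in $\lambda$. Since $P_\mu\le\sum_i\mu_iW_i$, with equality at $\mu=\lambda$, one has $\partial P_\lambda/\partial\lambda_i=W_i$.

On the open unit simplex, $\xi^TP_\lambda\xi\le V(\xi)$. Therefore $\log\det P_\lambda+(\varepsilon/N)\sum_i\log\lambda_i$ attains a maximum there. At that point the numbers

$$\mathrm{tr}(P_\lambda^{-1}W_i)+\varepsilon/(N\lambda_i),\qquad i\in\underline N,$$

are equal. Averaging them with the weights $\lambda_i$ shows that their common value is $n+\varepsilon$. Thus $W_i\le(n+\varepsilon)P_\lambda$ for all $i$, which proves (b).

(c) Let $U$ be a symmetric orthogonal matrix with $N\times N$ blocks, each of which is $N^{-1/2}$ times an orthogonal $d\times d$ matrix. Put $S=(I+U)/2$. For $a=(a_1,\dots,a_N)\in(R^d)^N$, write $\|a\|=\max_i|a_i|$. Take the range of the projection $S$ as state space, and let

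$$\dot x=x-\sqrt2\,Su,\qquad \ell_i=|u_i|^2+\delta(|x|^2+|u|^2). \tag{5}$$

The control $\sqrt2\,e^{-t}a$ produces $x=e^{-t}Sa$. Hence $V(Sa)\le(1+2N\delta)\|a\|^2$.

Given a linear controller of price $\gamma$, put $L\xi=\sqrt2\int_0^\infty e^{-t}u_\xi\,dt$. Then $SL\xi=\xi$ and $\|L\xi\|^2\le J(\pi_\xi)$, so the induced norm of $LS$ satisfies $\|LS\|^2\le(1+2N\delta)\gamma$. Since $SU=S$,

$$\mathrm{tr}(LSU)=\mathrm{tr}(LS)=\mathrm{tr}(SLS)=\tfrac12(Nd+\mathrm{tr}\,U).$$

Each column of $U$ has norm $\|\cdot\|$ equal to $N^{-1/2}$. So each of the $Nd$ diagonal entries of $LSU$ is at most $\|LS\|N^{-1/2}$, and

$$\sqrt{(1+2N\delta)\gamma}\ \ge\ \frac{\sqrt N}2+\frac{\mathrm{tr}\,U}{2d\sqrt N}. \tag{6}$$

For any $N$, take $d=2$ and $Uz=F\bar z$, where $F$ is the unitary Fourier matrix on $\mathbb C^N$. Then $\mathrm{tr}\,U=0$. For $N=4^r$, take $d=1$ and let $U$ be the $r$th Kronecker power of $I_4-\frac12\mathbf 1\mathbf 1^T$. Then $\mathrm{tr}\,U=\sqrt N$. In both cases (c) follows from (6) for small $\delta$. ■

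Note that a law $k$ of finite price which is differentiable at the origin does no better than its linearization. Indeed, $k(0)=0$, and the solutions from $h\xi$, divided by $h$, converge locally uniformly to the linearized solution as $h\to0$. Fatou's lemma then transfers (3) to the linearization. A price independent of $N$ therefore requires nonsmooth feedback.

## 4. NONLINEAR FEEDBACK LAWS

The obvious nonlinear law applies at each state the initial value of the minimax control from that state. It has no uniform guarantee.

**Example 1:** Let $M>4$, $\dot x_1=u_1$, $\dot x_2=u_2$, and

$$\ell_1=u_1^2+\tfrac12(x_2^2+u_2^2),\qquad \ell_2=x_1^2+M^{-2}u_1^2+x_2^2+u_2^2.$$

The regulators with $\lambda_1\ge0$, $\lambda_2>0$ are $u=(-gx_1,-x_2)$, where $0<g\le M$. Their costs from $x$ are

$$J_1=\tfrac12gx_1^2+\tfrac12x_2^2,\qquad J_2=\tfrac12(g^{-1}+gM^{-2})x_1^2+x_2^2.$$

If $J_2\ge J_1$ at $g=M$, this gain is minimax, because it minimizes $J_2$. Otherwise the minimax gain is the one with $J_1=J_2$. In either case $g\ge\min\{M,\rho^{-2}\}$, where $\rho=x_1/x_2$.

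Start the re-solving law at $(\frac12,1)$, where the choice $g=1$ shows that $V\le5/4$. While $\rho\ge M^{-1/2}$, one has $d(\rho^2)/dt=-2(g-1)\rho^2\le-3/2$. So $\rho$ reaches $M^{-1/2}$ at a time $T\le1/6$. Until then $gx_1^2\ge x_2^2\ge e^{-1/3}$, and

$$\int_0^Tu_1^2\,dt=\int_0^Tgx_1^2\,\frac{-\dot x_1}{x_1}\,dt\ \ge\ e^{-1/3}\log\frac{\sqrt M}2.$$

The price therefore tends to infinity with $M$.

To do better, single trajectories are considered first. Call $\pi$ *$\gamma$-consistent* if

$$J(\pi^t)\le\gamma V(x(t))\quad\text{for all }t\ge0. \tag{7}$$

Let $\Gamma$ be the infimum of the $\gamma$ such that a $\gamma$-consistent trajectory starts from every state. Tails of closed-loop solutions are closed-loop solutions, so

$$\Pi(k)\ge\Gamma\quad\text{for every feedback law }k. \tag{8}$$

**Theorem 2:** For every problem (2), $\ \Gamma\le(11+5\sqrt5)/8=2.7725\ldots$

*Proof:* Fix $c>1$ and $0<a\le1$, and put $\theta=1-a+a/c<1$. The system follows a *plan*, which at $t_0=0$ is the minimax trajectory. Let $y_i(t)^2$ be the remaining $i$th cost of the current plan, and let $r=\max_iy_i$. Between updates, $r$ is continuous and nonincreasing.

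Let $t_{j+1}$ be the first time after $t_j$ at which $r(t)=c\,v(x(t))$. If there is none, the plan is kept forever. If the state is then zero, so is the remaining plan, and the construction stops. Otherwise the plan is replaced by

$$(1-a)\,(\text{remaining plan})+a\,(\text{minimax trajectory from }x(t_{j+1})). \tag{9}$$

Write $v_j=v(x(t_j))$. By the triangle inequality, $r\le\theta cv_j$ just after $t_j$. Since $r\le c\,v(x)$ at all times,

$$v_{j+1}\le\theta v_j,\qquad v_{j+1}\le r(t)/c\le v(x(t))\quad(t_j\le t<t_{j+1}). \tag{10}$$

If the updates accumulate at a finite time, the state tends to zero there, and $u=0$ is used afterwards.

The update at $t_j$ increases $y_i^2$ by at most

$$\max_{y\ge0}\Big\{\big((1-a)y+av_j\big)^2-y^2\Big\}=\frac a{2-a}\,v_j^2.$$

The $i$th cost actually incurred after time $t$ is at most $y_i(t)^2$ plus all later increases. By (10), the construction gives a trajectory that satisfies (7) with

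$$\gamma=c^2+\frac a{(2-a)(1-\theta^2)}=c^2+\frac c{(2-a)(1+\theta)(c-1)}. \tag{11}$$

As $a\to0$, this tends to $c^2+c/(4(c-1))$. Take $c=(3+\sqrt5)/4$. ■

With $a=1$ and $c^2=2$, the rule is to re-solve only when doing so halves the remaining cost, and (11) gives 4. This case is the doubling device of online algorithms (see Chrobak and Kenyon-Mathieu, 2006). The partial updates (9) improve on it by using the convexity of $\sqrt{J_i}$.

Rule (9) must remember its plan. The next theorem shows that, in dimension three or more, this memory can be removed with arbitrarily small loss. Assembling a discontinuous feedback from open-loop pieces is a known technique (Ancona and Bressan, 1999). Here the pieces are kept disjoint, and are joined only where their whole vectors of remaining costs nearly agree.

**Theorem 3:** If $n\ge3$, then $\inf_k\Pi(k)=\Gamma$.

*Proof:* Fix $\gamma>\Gamma$. By (8), it suffices to construct laws whose prices exceed $\gamma$ by arbitrarily little. Below, $\delta$ and $\eta$ are small, and the constants $C$ depend only on the problem and on $\gamma$.

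*Step 1: a network of trajectories.* Let $Z$ be the set of pairs $(\xi,w)$ such that $\xi\ne0$ and $w=(J_1,\dots,J_N)$ for some $\gamma$-consistent trajectory from $\xi$. Every nonzero state occurs in $Z$. The part of $Z$ over each shell $2^j\le v(\xi)<2^{j+1}$, $j\in\mathbb Z$, is bounded. Hence there are pairs $(\xi_\alpha,w_\alpha)\in Z$, finitely many over each shell, such that every $(\xi,w)\in Z$ has an $\alpha$ with

$$v(\xi-\xi_\alpha)\le\delta v(\xi),\qquad |w-w_\alpha|_\infty\le\delta V(\xi). \tag{12}$$

Put $v_\alpha=v(\xi_\alpha)$. Choose pairwise distinct *nodes* $z_\alpha$ with $v(z_\alpha-\xi_\alpha)\le\delta v_\alpha$.

Let $\bar\pi_\alpha=(\bar x_\alpha,\bar u_\alpha)$ be a $\gamma$-consistent trajectory belonging to $(\xi_\alpha,w_\alpha)$. Let $T_\alpha$ be the first time at which $v(\bar x_\alpha)=v_\alpha/2$. By (4), $T_\alpha\ge\tau_0$, where $\tau_0>0$ is independent of $\alpha$ and $\delta$. Since $V(\bar x_\alpha(t))\le J(\bar\pi_\alpha)$,

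$$v_\alpha/2\le v(\bar x_\alpha(t))\le\sqrt\gamma\,v_\alpha\qquad(0\le t\le T_\alpha). \tag{13}$$

The tail at $T_\alpha$ is $\gamma$-consistent, so it gives a pair in $Z$. Choose for this pair an index $\alpha'$ as in (12), and call it the *successor* of $\alpha$. For small $\delta$, $v_{\alpha'}\le\frac23v_\alpha$.

Add to $\bar u_\alpha$ corrections supported in $[0,\tau_0]$ and $[T_\alpha-\tau_0,T_\alpha]$. By controllability, this yields a control $u_\alpha$ that steers $z_\alpha$ to $z_{\alpha'}$ in time $T_\alpha$, with

$$\sup_{[0,T_\alpha]}|x_\alpha-\bar x_\alpha|+\big\|(x_\alpha-\bar x_\alpha,\,u_\alpha-\bar u_\alpha)\big\|_{L^2(0,T_\alpha)}<C\delta v_\alpha. \tag{14}$$

Let $E_\alpha$ be the affine space of $C^1$ controls that steer $z_\alpha$ to $z_{\alpha'}$ in time $T_\alpha$. It is $L^2$-dense among all controls that do so. Thus (14) defines a nonempty open subset of $E_\alpha$.

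*Step 2: separating the arcs.* Enumerate the indices, and choose the $u_\alpha$ in these open sets one after another so that:

(i) $\dot x_\alpha(t)\ne0$ for $0\le t<T_\alpha$;

(ii) on $(0,T_\alpha)$, the curve $x_\alpha$ is injective, and it misses all nodes and all previously chosen arcs.

This is possible for the following reason. Within $E_\alpha$, controllability allows the states at two distinct interior times to be assigned independently. It also allows the state and the control at one interior time to be assigned independently, and $[A\ \ B]$ is onto. Lemma 3 therefore applies, at interior times, to

$$\dot x_\alpha(t),\qquad x_\alpha(t)-x_\alpha(s)\ \ (s<t),\qquad x_\alpha(t)-z_\beta,\qquad x_\alpha(t)-x_\beta(s),$$

where in the last expression $\beta$ precedes $\alpha$. Each has at most $2<n$ parameters. The condition $\dot x_\alpha(0)\ne0$ is open and dense. Baire's theorem gives the required $u_\alpha$.

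Let $H$ be the union of the arcs and the origin. By (13) and (14), the arcs are locally finite in $R^n\setminus\{0\}$, so $H$ is closed. Each nonzero point of $H$ equals $x_\alpha(s)$ for exactly one pair $(\alpha,s)$ with $0\le s<T_\alpha$. Define

$$k(x_\alpha(s))=u_\alpha(s),\qquad k(0)=0.$$

Following an arc and then its successors gives a closed-loop solution on $[0,\infty)$. By (12) and (14), the $i$th cost of the part of arc $\alpha$ after time $s$ is at most

$$J_i(\bar\pi_\alpha^s)-w_{\alpha',i}+C\delta v_\alpha^2.$$

When $s=0$ the first term is $w_{\alpha,i}$. These bounds telescope along the successors, and the errors form a geometric series. The total $i$th cost from $x_\alpha(s)$ is therefore at most

$$\gamma V(\bar x_\alpha(s))+C\delta v_\alpha^2\le(\gamma+C\delta)V(x_\alpha(s)). \tag{15}$$

*Step 3: reaching the network.* Put $D=0$ on $H$, and

$$D(\xi)=\inf\{G(\xi,T,y):T>0,\ y\in H\}\qquad(\xi\notin H). \tag{16}$$

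For $0<\tau\le1$ there is a node within $C\delta|\xi|$ of $e^{A\tau}\xi$. Correcting the free motion so that it ends there gives $D(\xi)\le(C\tau+C_\tau\delta^2)V(\xi)$, where $C_\tau$ also depends on $\tau$. Given $\eta$, choose $\tau$ and then $\delta\le\eta$ so that $D\le\eta V$.

Consider any path from $\xi\ne0$, of duration $T$, with $\int\ell\le2\eta V(\xi)$. For small $\eta$, (4) gives $|x(t)|\ge|\xi|/2$ along it. Hence $T\le C\eta$, and (4) gives

$$|x(t)-\xi|\le C\eta|\xi|. \tag{17}$$

If the path ends in $H$, then (4) also gives $\mathrm{dist}(\xi,H)^2\le CT|\xi|^2$. Thus, near any point outside $H$, the infimum in (16) may be restricted to a fixed compact set of pairs $(T,y)$. By Lemma 2 it is attained, and $D$ is positive and locally Lipschitz outside $H$.

The function $D$ is also continuous at points of $H$. At the origin this follows from $D\le\eta V$. For $y\in H\setminus\{0\}$, let $y_h$ be the point reached from $y$ along the arcs in time $h$. Then $\limsup_{\xi\to y}D(\xi)\le G(y,h,y_h)$, which tends to zero with $h$.

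For each $\xi\notin H$, select an optimal path in (16), and let $k(\xi)$ be the initial value of its control $u$. This path meets $H$ only at its end. At an interior time $t$, replace its remainder by the path selected for $x(t)$. The result is again optimal from $\xi$, so its control is continuous by Lemma 2. Hence $k(x(t))=u(t)$. The selected path, followed by the arcs, is thus a closed-loop solution, and $k$ is a feedback law.

*Step 4: all closed-loop solutions.* Let $x$ be any solution. Take a time at which $x(t)\notin H$, the differential equation holds, and $D(x(\cdot))$ is differentiable. Let $(T,y)$ belong to the path selected for $x(t)$. Then

$$D(x(t+h))\le G(x(t+h),T-h,y),$$

with equality at $h=0$, so the two sides have the same derivative there. The derivative of the right side can be computed along the selected path, which has the same initial velocity. Therefore

$$\frac d{dt}D(x(t))=-\ell\big(x(t),k(x(t))\big)\quad\text{for almost every }t\text{ with }x(t)\notin H. \tag{18}$$

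Since $D$ is continuous and vanishes exactly on $H$, a solution cannot leave $H$. Before meeting $H$ it incurs $\int\ell\le\eta V(x(0))$, and so it obeys (17).

Near an interior point of an arc, $H$ is a single regular embedded curve. A solution there has the form $x_\alpha(s(t))$ with $\dot s=1$. It can therefore enter an open arc only through the initial node, and must then run on to the terminal node. By (i), it cannot rest at a node. Hence the solution considered in (15) is the only one from a nonzero point of $H$. A solution cannot leave the origin either: applying (15) at times decreasing to the time of departure would show that its subsequent cost is zero.

Combining (15), (17) and (18) gives $\Pi(k)\le\eta+(\gamma+C\delta)(1+C\eta)$. Let $\eta\to0$. ■

**Corollary 1:** Every problem (2) has a feedback law of price at most $2.78$.

*Proof:* For $n\le2$, use Theorem 1(b). For $n\ge3$, use Theorems 2 and 3. ■

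## 5. A LOWER BOUND FOR ALL FEEDBACK LAWS

In the following problems, $N$ agents share the effort of stabilizing modes with widely separated time scales. Slower modes can be reached by more agents. Nested assignment patterns of this kind are familiar from online load balancing (Azar, et al., 1995).

**Theorem 4:** For every $\gamma<32/(27-8\sqrt3)=2.4346\ldots$ there is a problem (2) with $\Gamma\ge\gamma$. In this problem every feedback law has price at least $\gamma$.

*Proof:* Put $\kappa=1-\sqrt3/4$, $\nu=\kappa^2/2$ and $\beta=1/(4\nu)$. Then $(1+\beta)\nu=(27-8\sqrt3)/32$, so $N$ can be fixed so large that

$$\sum_{j=2}^N\frac1{(1+\beta)j}>\gamma\nu\Big(1+\sum_{m=1}^{N-1}\frac1m\Big). \tag{19}$$

*Step 1: a static problem.* An *allocation* of $\xi=(\xi_2,\dots,\xi_N)$ consists of numbers $a_{ij}$ and $b_j$, for $2\le j\le N$ and $1\le i\le j$, such that

$$\sum_{i\le j}a_{ij}+\sqrt{\beta j}\,b_j=\xi_j. \tag{20}$$

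The *load* of agent $i$ is $\Lambda_i=b_i^2+\sum_ja_{ij}^2$, with $b_1=0$. For $1\le m<N$, let $\xi^m$ have entries $0$ for $j\le m$ and $1$ for $j>m$. By the Cauchy–Schwarz inequality, every allocation of $\xi^1$ satisfies

$$\sum_i\Lambda_i\ge\sum_{j=2}^N\frac1{(1+\beta)j}. \tag{21}$$

On the other hand, $\xi^m$ has an allocation with all loads at most $\nu/m$. To construct it, put $y(s)=\max\{(4-s)/3,0\}$ for $s\ge1$. Let $g(r)=1$ for $0<r\le1$, and $g(r)=\frac12y(r)^{-5/2}$ for $1<r<4$. Define

$$f(r,s)=\kappa\,y(s)^{5/2}g(r)\quad(0<r<s,\ 1<s<4),\qquad h(s)=\sqrt{\nu(1-y(s)/4)}\quad(s>1),$$

and let both functions vanish elsewhere. For $1\le s<4$, one has $\int_0^sg=y(s)^{-3/2}$ and $\int_s^4y^5=y(s)^6/2$. It follows that

$$\int f(r,s)^2ds+h(r)^2=\nu\qquad(r>0), \tag{22}$$

$$\int f(r,s)\,dr+\sqrt{\beta s}\,h(s)=\kappa y(s)+\tfrac12\sqrt{s(1-y(s)/4)}\ \ge\ 1\qquad(s>1). \tag{23}$$

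The last inequality holds because the middle expression is concave on $[1,4]$, equals 1 at both ends, and equals $\frac12\sqrt s$ for $s\ge4$.

With $I_i=((i-1)/m,\,i/m)$, set

$$a_{ij}=m\int_{I_i}\int_{I_j}f\,ds\,dr,\qquad b_j=\sqrt m\int_{I_j}h\,ds.$$

These numbers vanish for $j\le m$. For $j>m$, (23) shows that the left side of (20) is at least 1. By (22) and the Cauchy–Schwarz inequality, $\Lambda_i\le\nu/m$. Scaling down the entries for each $j>m$ gives the required allocation.

*Step 2: the plant.* Let $\sigma_j=M^{-j}$. Take inputs $u_{ij}$ for $2\le j\le N$ and $0\le i\le j$, and let

$$\dot x_j=\sigma_jx_j-\sqrt{2\sigma_j}\,F_j,\qquad F_j=\sum_{i=1}^ju_{ij}+\sqrt{\beta j}\,u_{0j},$$

$$\ell_i=u_{0i}^2+\sum_ju_{ij}^2+M^{-N-1}(|x|^2+|u|^2),$$

with $u_{01}=0$. The assumptions of Section 2 hold. All estimates below refer to $M\to\infty$.

The functions $\varphi_j(t)=\sqrt{2\sigma_j}\,e^{-\sigma_jt}$ have unit $L^2$ norm. Given an allocation of $\xi$, the inputs $u_{ij}=a_{ij}\varphi_j$ and $u_{0j}=b_j\varphi_j$ produce $x_j=\xi_je^{-\sigma_jt}$ and $J_i=\Lambda_i+O(1/M)$. Hence

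$$V(\xi^m)\le\nu/m+o(1),\qquad V(\xi)\le C|\xi|^2, \tag{24}$$

with $C$ independent of $M$.

*Step 3: consistent trajectories.* Suppose that, for arbitrarily large $M$, there is a $\gamma$-consistent trajectory $\pi$ from $\xi^1$. Its control is bounded in $L^2$, uniformly in $M$. Since $x_j(t)=\int_t^\infty\varphi_j(s-t)F_j(s)\,ds$, Young's inequality gives $\int_0^\infty x_j^2=O(M^j)$. By averaging, there are times $t_m\in[0,M^{m+1/2}]$, with $t_1=0$, such that $x_j(t_m)=o(1)$ for all $j\le m$.

For $j>m$, one has $\sigma_jt_m\le M^{-1/2}$, so

$$\|\varphi_j\|_{L^2(0,t_m)}=o(1),\qquad x_j(t_m)=e^{\sigma_jt_m}\Big(1-\int_0^{t_m}\varphi_jF_j\Big)=1+o(1). \tag{25}$$

Thus $x(t_m)\to\xi^m$. By (7), (24) and the triangle inequality for $v$,

$$J(\pi^{t_m})\le\gamma\nu/m+o(1).$$

The numbers $a_{ij}=\int_0^\infty\varphi_ju_{ij}$ and $b_j=\int_0^\infty\varphi_ju_{0j}$ form an allocation of $\xi^1$. Agent $i\ge2$ acts only on modes $j\ge i$. By (25), the interval $[0,t_{i-1}]$ contributes $o(1)$ to its entries. Therefore

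$$\Lambda_i\le J_i(\pi^{t_{i-1}})+o(1)\le\frac{\gamma\nu}{i-1}+o(1)\quad(i\ge2),\qquad \Lambda_1\le\gamma\nu+o(1).$$

Summing these bounds contradicts (19) and (21). Hence $\Gamma\ge\gamma$ for all large $M$, and (8) completes the proof. ■

## 6. CONCLUDING REMARKS

Under the assumptions of Section 2, the worst-case price of linear control is asymptotic to $N/4$, while that of static state feedback is an absolute constant:

$$\frac{32}{27-8\sqrt3}\ \le\ \sup_{\text{problems}}\ \inf_k\Pi(k)\ \le\ \frac{11+5\sqrt5}8.$$

The exact value remains open. The law of Theorem 3 in effect stores its plan in the fine position of the state, and no robustness to measurement error is claimed for it. Rule (9), which stores the plan explicitly, is the natural one to implement. Whether a continuous static feedback can achieve a price independent of $n$ and $N$ is also open.

## REFERENCES

Ancona, F. and A. Bressan (1999). Patchy vector fields and asymptotic stabilization, *ESAIM: Control, Optimisation and Calculus of Variations*, **Vol. 4**, pp. 445–471.

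Azar, Y., J. Naor and R. Rom (1995). The competitiveness of on-line assignments, *Journal of Algorithms*, **Vol. 18**, pp. 221–237.

Balandin, D. V., R. S. Biryukov and M. M. Kogan (2021). Multicriteria minimax problems: localization of the Pareto set and suboptimal control design, *Avtomatika i Telemekhanika*, No. 8.

Brockett, R. W. (1970). *Finite Dimensional Linear Systems*, Wiley, New York.

Carpentier, P., J.-P. Chancelier, G. Cohen, M. De Lara and P. Girardeau (2012). Dynamic consistency for stochastic optimal control problems, *Annals of Operations Research*, **Vol. 200**, pp. 247–263.

Chrobak, M. and C. Kenyon-Mathieu (2006). Competitiveness via doubling, *ACM SIGACT News*, **Vol. 37**, No. 4, pp. 115–126.

Hu, Z., S. E. Salcudean and P. D. Loewen (1996). Multiple objective control problems via nonsmooth analysis, In *Proc. of the 13th IFAC World Congress*, San Francisco.

Khargonekar, P. P. and M. A. Rotea (1991). Multiple objective optimal control of linear systems: the quadratic norm case, *IEEE Trans. on Automatic Control*, **AC-36**, pp. 14–24.

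Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems, *Canadian Journal of Mathematics*, **Vol. 12**, pp. 363–366.

Li, D. (1990). On the minimax solution of multiple linear-quadratic problems, *IEEE Trans. on Automatic Control*, **AC-35**, pp. 1153–1156.

Makila, P. M. (1989). On multiple criteria stationary linear quadratic control, *IEEE Trans. on Automatic Control*, **AC-34**, pp. 1311–1313.

Medanic, J. and M. Andjelic (1971). On a class of differential games without saddle-point solutions, *J. of Optimization Theory and Applications*, **Vol. 8**, pp. 413–430.

Sobczyk, A. (1941). Projections in Minkowski and Banach spaces, *Duke Mathematical Journal*, **Vol. 8**, pp. 78–106.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization, *Review of Economic Studies*, **Vol. 23**, pp. 165–180.
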